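# Distributed CSI Error in Large Symmetric Multi-Carrier MIMO Ad Hoc Networks: Two Accuracy Thresholds and the Cost of Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a distributed multi-carrier MIMO (MC-MIMO) ad hoc network, each transmitter chooses its power spectrum from its own noisy copy of the channel state information (CSI). We study how much sum rate is lost because these copies differ. The network has $K\to\infty$ Rayleigh-fading links, fixed numbers of antennas and subcarriers, a common SNR, a common INR, and a peak power limit on each subcarrier. Interference is treated as noise. Let $\gamma=\mathrm{SNR}/\mathrm{INR}$, and let the CSI error be Gaussian with variance $(\ln K)^{-a}$. If all transmitters make the same error, the optimal sum rate is at least $(1-o(1))\ln K$ for every $a>0$. If their errors are independent, the optimum over all policies is $(\gamma+o(1))\ln K$ for $a<1$, at most $(2\gamma+o(1))\ln K$ for $1<a<2$, and at least $(1-o(1))\ln K$ for $a>2$. The last two bounds become tight as $\gamma\to0$. Thus unbiased, vanishing errors can cost an arbitrarily large factor.

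We also determine how much signaling repairs the loss. For $\gamma<1/2$ and $a<2$, a controller that knows the true channel, but not the errors, must broadcast $(\ln K)^{2-a+o(1)}$ bits per fading state to restore the sum rate $(1-o(1))\ln K$. That many bits suffice.

# 1 Introduction

## 1.1 Motivation

Liu and Hou [15] sought power spectrum optimization for MC-MIMO ad hoc networks that is near-optimal, distributed, and tolerant of CSI error. They decomposed the maximum weighted sum rate problem in the dual domain and studied stochastic updates of the multipliers under erroneous CSI.

That analysis uses one erroneous channel array for the whole network. Without infrastructure, however, transmitters learn the channel over different feedback paths and hold different arrays. This matters because the problem on each subcarrier is non-convex. Two nearly equal estimates can favor disjoint sets of links, and a mixture of two good schedules can be a poor schedule.

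The underlying question is therefore information-theoretic. *How accurate must the individual estimates be, and how much signaling is needed, before any distributed policy can perform like a centralized one?* We answer it, at the level of exponents, for large symmetric networks with strong interference.

## 1.2 Summary of Main Results

Each transmitter observes every channel in the network with independent error of variance $\sigma^2=(\ln K)^{-a}$. Transmitters have unlimited computation and shared randomness. Under the assumptions of Section 2, and without signaling, the optimal sum rate has three plateaus. In the table, "$\approx$" hides a factor that tends to one as $\gamma\to0$.

| CSI accuracy | Optimal sum rate divided by $\ln K$ | Policy |
|---|---|---|
| $0<a<1$ | $\gamma$ | Each link uses only its own direct gain |
| $1<a<2$ | $\approx2\gamma$ | A second group of links avoids the first |
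| $a>2$ | $\approx1$ | All active links avoid one another |

With a common error, the last value is attained for every $a>0$. A broadcast of $\sigma^2(\ln K)^{2-\zeta}$ bits leaves the first two rows unchanged, while $\sigma^2(\ln K)^{2+\zeta}$ bits lift them to the third.

The main work is in the upper bounds. We divide the links according to whether their activity can be predicted from the true channel. Unpredictable links cannot avoid one another, so together they obtain at most about $\gamma\ln K$. For $a<2$, the predictable links obey the same bound. Otherwise, a container lemma would let an observer of a much noisier channel guess a large part of their schedule, contradicting hypercontractivity.

## 1.3 Related Work and Paper Organization

Distributed CSI has been studied for network MIMO by de Kerret and Gesbert [8] and by Bazco-Nogueras et al. [3, 4]. Those papers fix the network and let the SNR grow. Their benchmark is a centralized system, which distributed schemes match in several regimes. A bound obtained by centralizing the estimates cannot detect the loss proved here. Zhang et al. [19] characterize the utilities achievable by distributed power control through an optimization over decision rules. We evaluate such an optimum as the network grows.

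The closest scaling result is due to Ebrahimi, Maddah-Ali, and Khandani [10]. They obtained the sum rate $\ln K$ for single-antenna on-off control with exact CSI and identically distributed gains. Our first policy is their threshold rule. Activating a clique of weakly interfering links appears in [9].

The scale $\sigma^2\ln^2K$ is suggested by work on agreement from noisy sources [5, 12], since a schedule of about $\ln K$ links contains about $\ln^2K$ bits. Lemma 5 adapts the argument of Bogdanov and Mossel [5]. Those results do not directly bound the sum rate, because a good policy need not agree on a schedule. The same scale appears in a conjecture on low-degree algorithms recorded in [11], which we do not use. The idea of containers goes back to Kleitman and Winston [14].

Section 2 gives the model and the main theorem. Section 3 treats perfect CSI. Section 4 proves the upper bounds for distributed CSI, and Section 5 constructs the policies. Section 6 concludes.

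# 2 Network Model and Problem Formulation

We write $\|\cdot\|$ for the Frobenius norm, $\mathrm{Ent}$ for Shannon entropy, and $L=\ln K$. Rates and entropies are in nats.

There are $K$ links and $M$ subcarriers. Each link has $n_t$ transmit and $n_r$ receive antennas. The channel from transmitter $j$ to receiver $i$ on subcarrier $m$ is $\mathbf H_{ij}^{(m)}$. The collection $\mathbf H$ is jointly circularly symmetric Gaussian. On each subcarrier its entries are i.i.d. $\mathcal{CN}(0,1)$, and different subcarriers may be correlated.

Every link has SNR $\rho_s>0$, every interfering pair has INR $\rho_c>0$, and $\gamma=\rho_s/\rho_c$. Receivers have exact CSI and treat interference as noise. Omitting the subcarrier index, the rate of link $i$ is

$$
r_i=\ln\det\big(\mathbf I+\rho_s\mathbf H_{ii}\mathbf Q_i\mathbf H_{ii}^\dagger\mathbf R_i^{-1}\big),\qquad
\mathbf R_i=\mathbf I+\rho_c\sum_{j\ne i}\mathbf H_{ij}\mathbf Q_j\mathbf H_{ij}^\dagger .
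$$

Transmitter $j$ observes $\hat{\mathbf H}_j=\mathbf H+\sigma\mathbf Z_j$, where $\mathbf H,\mathbf Z_1,\dots,\mathbf Z_K$ are i.i.d. All nodes share an independent random seed $\omega$. A controller broadcasts a $b$-bit message $U=U(\mathbf H,\omega)$. The case $b=0$ is the fully distributed network.

A *policy* consists of the message function and measurable maps $\mathbf Q_j^{(m)}(\hat{\mathbf H}_j,U,\omega)\succeq0$ with

$$
\mathrm{Tr}\,\mathbf Q_j^{(m)}\le1,\qquad \mathbb E\sum_m\mathrm{Tr}\,\mathbf Q_j^{(m)}\le1. \tag{1}
$$

Let $C(\sigma,b)$ be the supremum of $\frac1M\sum_{m,i}\mathbb E\,r_i^{(m)}$ over all policies. Let $C_{\rm com}(\sigma)$ be the corresponding value when $b=0$ and $\mathbf Z_1=\dots=\mathbf Z_K$.

**Theorem 1.** *Fix $n_t,n_r,M,\rho_s,\rho_c$ and $a,\zeta>0$. Let $\sigma^2=L^{-a}$ and $K\to\infty$. There is a constant $c$, depending only on $n_t$ and $n_r$, for which the following hold.*

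*(i) If $a<1$ and $b\le L^{2-a-\zeta}$, then $C(\sigma,b)/L\to\gamma$.*

*(ii) If $1<a<2$ and $b\le L^{2-a-\zeta}$, then*
$$2\gamma(1-c\gamma^{1/3})-o(1)\le C(\sigma,b)/L\le2\gamma+o(1).$$
*The upper bound also holds at $a=1$.*

*(iii) If $a>2$, or if $a\le2$ and $b\ge L^{2-a+\zeta}$, then*
$$1-o(1)\le C(\sigma,b)/L\le1+c(\gamma^{1/3}+\gamma)+o(1).$$

*(iv) The bounds in (iii) hold for perfect CSI, and for $C_{\rm com}(\sigma)$ with any $a>0$.*

**Remark 1.** One example in [15] uses an SNR of 10 dB and an INR of 15 dB. At these values, a fully distributed network asymptotically retains less than 32% of the common-error optimum for $a<1$, and less than 64% for $a<2$.

**Remark 2.** By monotonicity, the upper bounds extend to unequal SNRs at most $\rho_s$, unequal INRs at least $\rho_c$, and link weights at most one. The peak limit in (1) is essential. Without it, the links could take turns at power proportional to $K$ and obtain a sum rate of order $L$ with no CSI.

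# 3 Quiet Blocks and the Perfect CSI Bound

Consider one subcarrier and put $p_i=\mathrm{Tr}\,\mathbf Q_i$. We repeatedly use

$$
r_i\le\frac{\rho_s\|\mathbf H_{ii}\|^2p_i}{\lambda_{\min}(\mathbf R_i)},\qquad
r_i\le n_r\ln(1+\rho_s\|\mathbf H_{ii}\|^2). \tag{2}
$$

Fix $\delta\in(0,1/8]$. For a matrix $\mathbf G$ and unit vectors $\mathbf u,\mathbf v$, define

$$
\tilde{\mathbf G}=\mathbf G\min\{1,B/\|\mathbf G\|\},\qquad
\xi(\mathbf G;\mathbf u,\mathbf v)=|\mathbf u^\dagger\tilde{\mathbf G}\mathbf v|^2 .
$$

Choose the constant $B\ge1$ so that $\mathbb E\xi\ge1-\delta$ for i.i.d. $\mathcal{CN}(0,1)$ entries. The same inequality then holds for larger variances. Truncation only reduces interference. The function $\xi$ takes values in $[0,B^2]$ and is $2B$-Lipschitz in $\mathbf G$. Fix finite nets of unit vectors such that rounding $\mathbf u,\mathbf v$ to the nets changes $\xi$ by at most $\delta$.

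**Definition 1.** For possibly overlapping sets of links $S,T$, let
$$
e(S,T)=\min_{\|\mathbf u_i\|=\|\mathbf v_j\|=1}\ \sum_{i\in S,\ j\in T,\ i\ne j}\xi(\mathbf H_{ij};\mathbf u_i,\mathbf v_j).
$$
The pair is a *quiet $k$-block* if $|S|=|T|=k$ and $e(S,T)\le(1-4\delta)k^2$.

There are $e^{O(k)}$ choices of net vectors. Hoeffding's inequality therefore gives, for fixed $S,T$ and large $k$,

$$
\Pr\{(S,T)\text{ is quiet}\}\le e^{-\Omega(k^2)}. \tag{3}
$$

Let $k_1=\lceil C_1L\rceil$, with $C_1$ a large constant. Call $\mathbf H$ *regular* if it has no quiet $k_1$-block and $\|\mathbf H_{ij}\|^2\le7L$ for all $i,j$. By a union bound, $\mathbf H$ is regular with probability $1-O(K^{-4})$. On this event each link has rate $O(\ln L)$.

**Lemma 1.** *Suppose a set $A$ of links contains no quiet $k$-block.*

*(a) If $\mu=\sum_{j\in A}p_j>0$ and $p_j\le\mu/k$ on $A$, then all but at most $k$ links $i\in A$ satisfy*
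$$\sum_{j\in A\setminus\{i\}}\tilde{\mathbf H}_{ij}\mathbf Q_j\tilde{\mathbf H}_{ij}^\dagger\succeq(1-4\delta)\mu\mathbf I .$$

*(b) If $\|\mathbf H_{ii}\|^2\le g$ on $A$, then for any covariances, all but at most $2k$ links of $A$ have total rate at most $\gamma g/(1-4\delta)$.*

*Proof.* (a) Suppose a $k$-set $S$ consists of violators, with unit witnesses $\mathbf u_i$. The numbers $kp_j/\mu$ lie in $[0,1]$ and sum to $k$, so they are the inclusion probabilities of a random $k$-set $T\subseteq A$. Independently choose unit vectors with $\mathbb E\,\mathbf v_j\mathbf v_j^\dagger=\mathbf Q_j/p_j$. The sum in Definition 1 then has mean less than $(1-4\delta)k^2$, a contradiction.

(b) We may assume that at least $k$ links of $A$ transmit. To bound the interference from below, reduce the $k$ largest powers to the $k$th largest, and apply (a). Exclude these $k$ links and the violators, and sum the first bound in (2) over the rest. □

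**Proposition 2.** *With probability $1-O(K^{-4})$, all covariances with $p_i\le1$ satisfy*
$$\sum_i r_i\le\big(1+c(\gamma^{1/3}+\gamma)+o(1)\big)L .$$

The proof is in Appendix A. The sum rate is always at most $\rho_s\sum_i\|\mathbf H_{ii}\|^2$, so by Cauchy–Schwarz the exceptional event contributes $O(1/K)$ to its mean. This proves the upper bounds in Theorem 1(iii) and (iv).

It also shows that *any event of probability $o(1)$ contributes $o(L)$ to the expected sum rate*, uniformly over policies. When bounding rates, we may therefore assume that

$$
\mathbf H\text{ is regular and }\max_i\|\mathbf H_{ii}\|^2\le(1+\delta)L. \tag{4}
$$

# 4 Upper Bounds with Distributed CSI Error

In this section $a<2$ and $b\le L^{2-a-\zeta}$. All estimates are uniform over policies.

It suffices to treat one subcarrier. Write $\mathbf H$ as a linear function of $\mathbf H^{(m)}$ plus an independent remainder, and decompose each $\mathbf Z_j$ in the same way. After conditioning on the remainders and on $\omega$, we have a deterministic single-subcarrier policy

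$$U=U(\mathbf H),\qquad \mathbf Q_j=\mathbf q_j(\mathbf H+\sigma\mathbf Z_j,U).$$

In particular, the $\mathbf Q_j$ are independent given $\mathbf H$. We write $\mathbf Y_t=\mathbf H+\sqrt t\,\mathbf Z$ for an observation with fresh standard noise.

**Definition 2.** Let $m_i=\mathbb E[p_i\mid\mathbf H]$. The state $\mathbf H$ is *crowded* if $\sum_im_i>L^6$. The set of *predictable links* is $F=\{i:m_i\ge L^{-3}\}$ if $\mathbf H$ is not crowded, and $F=\emptyset$ otherwise.

Thus $F$ is a function of $\mathbf H$, and $|F|\le L^9$.

## 4.1 Unpredictable Links

We use the matrix Chernoff bound [18]. If independent $n\times n$ positive semidefinite matrices have eigenvalues at most $R$, and their sum has mean at least $\mu\mathbf I$, then the sum is at least $(1-\delta)\mu\mathbf I$ except with probability $ne^{-\delta^2\mu/(2R)}$.

**Lemma 2.** $\displaystyle\ \mathbb E\sum_{i\notin F}r_i\le\Big(\frac{1+\delta}{1-5\delta}+o(1)\Big)\gamma L$.

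*Proof.* Condition on $\mathbf H$ satisfying (4). For $\theta\in(0,1]$, let
$$\mu=\mu(\theta)=\sum_{j\notin F}\mathbb E\min\{p_j,\theta\}.$$
Suppose first that
$$
\mu\ge\theta\sqrt L,\qquad \mu\ge k_1\max_{j\notin F}m_j. \tag{5}
$$

Apply Lemma 1(a) to the mean covariances $\mathbb E[\mathbf Q_j\min\{1,\theta/p_j\}]$, $j\notin F$. Let $D$ be its set of at most $k_1$ exceptions. For $i\notin F\cup D$, the matrix Chernoff bound with $R=B^2\theta$ gives $\mathbf R_i\succeq\rho_c(1-5\delta)\mu\mathbf I$, except with probability $n_re^{-\Omega(\mu/\theta)}$. Since $\mathbf R_i$ and $p_i$ are independent, (2) and (5) yield

$$
\sum_{i\notin F\cup D}\mathbb E\big[r_i\mathbf 1\{p_i\le\theta\}\big]
\le\frac{1+\delta}{1-5\delta}\gamma L+O\big(L\mu e^{-\Omega(\mu/\theta)}\big)
=\frac{1+\delta}{1-5\delta}\gamma L+o(1). \tag{6}
$$

*Case 1: $\mathbf H$ is not crowded.* The function $\phi(\theta)=\mu(\theta)/\theta$ is continuous and non-increasing. It bounds the expected number of links outside $F$ with power above $\theta$.

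If $\phi(L^{-2})\le\sqrt L$, then by (2) these links contribute at most $O(\sqrt L\ln L)$ and the other links outside $F$ contribute at most $O(L)\mu(L^{-2})$. Both terms are $o(L)$.

Otherwise take the largest $\theta\in[L^{-2},1]$ with $\phi(\theta)\ge\sqrt L$. Then $\mu\ge L^{-3/2}$, so (5) holds. Either $\theta=1$ or $\phi(\theta)=\sqrt L$, so powers above $\theta$ contribute $O(\sqrt L\ln L)$. The set $D$ contributes $O(k_1L\cdot L^{-3})$. Together with (6), this settles the case.

*Case 2: $\mathbf H$ is crowded.* Take $\theta=1$, so that $\mu>L^6$ and (5) holds. It remains to bound the rates in $D$.

Given $\mathbf Y=\mathbf Y_{\sigma^2}$, the entries of $\mathbf H$ are independent Gaussians of variance $s^2=\sigma^2/(1+\sigma^2)\ge1/(2L^2)$. For a fixed message value $U'$, put
$$
P=\sum_j\mathrm{Tr}\,\mathbf q_j(\mathbf Y,U'),\qquad
\mathbf J_i=\sum_{j\ne i}\mathbf H_{ij}\mathbf q_j(\mathbf Y,U')\mathbf H_{ij}^\dagger .
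$$

For a fixed unit vector $\mathbf u$, we have $\mathbf u^\dagger\mathbf J_i\mathbf u=\sum_l\pi_l|g_l|^2$. Here $\pi_l\in[0,1]$, $\sum_l\pi_l\ge P-1$, and the $g_l$ are conditionally independent Gaussians of variance $s^2$. Whatever their means,
$$\mathbb E\,e^{-\pi_l|g_l|^2/s^2}\le(1+\pi_l)^{-1}\le2^{-\pi_l}.$$
Hence $\mathbf u^\dagger\mathbf J_i\mathbf u\ge s^2(P-1)/2$, except with probability $e^{-(P-1)/6}$.

For $P\ge4L^3$, take a union bound over $i$, over $U'$, and over a $K^{-2}$-net of vectors $\mathbf u$. Regularity gives $\|\mathbf J_i\|\le7KL$, which controls the rounding. Thus, with probability $1-O(K^{-4})$,
$$\mathbf J_i\succeq\big(P/(4L^2)-L\big)\mathbf I\quad\text{for all }i,U'.$$
For $P<4L^3$ this inequality is trivial.

Outside a set of states $\mathbf H$ of probability $o(1)$, its conditional failure probability is at most $1/K$. Set $U'=U(\mathbf H)$ and average over the noise. Each $\hat{\mathbf H}_j$ has the same conditional law as $\mathbf Y$, so
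$$
\mathbb E\Big[\sum_{j\ne i}\mathbf H_{ij}\mathbf Q_j\mathbf H_{ij}^\dagger\,\Big|\,\mathbf H\Big]\succeq\Big(\frac{\mu}{4L^2}-L-1\Big)\mathbf I\succeq\frac{L^4}5\mathbf I .
$$
The matrix Chernoff bound with $R=7L$ now gives $\mathbb E\,r_i=O(L^{-3})$ for every $i$. Thus $D$ contributes $o(1)$. □

## 4.2 What a Noisy Estimate Reveals

Put $t_0=\sigma^2/2$. One observation at this noise level confines the predictable links to a short list.

**Lemma 3.** *There is a list $\Lambda(\mathbf Y_{t_0},U)$ of at most $L^{37}$ links such that, given $\mathbf H$, each $i\in F$ is listed with probability at least $1-2L^{-3}$.*

*Proof.* Let $f_i(\mathbf y)=\mathbb E_{\mathbf Z}\,\mathrm{Tr}\,\mathbf q_i(\mathbf y+\sqrt{t_0}\mathbf Z,U)$. Then $\mathbb E[f_i(\mathbf Y_{t_0})\mid\mathbf H]=m_i$. List the links with $f_i(\mathbf Y_{t_0})\ge L^{-28}$, and discard the list if it has more than $L^{37}$ members. When $\mathbf H$ is not crowded, Markov's inequality bounds the probability of discarding by $L^{-3}$.

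Let $\Phi$ be the standard normal distribution function. If $f$ is the convolution of a $[0,1]$-valued function with the standard real Gaussian, then $\Phi^{-1}\circ f$ is 1-Lipschitz, unless $f$ is identically zero or one [2]. Apart from these trivial cases, $\psi=\Phi^{-1}(f_i(\mathbf Y_{t_0}))$ is therefore 1-Lipschitz in the standardized real noise coordinates.

Let $\nu$ be the median of $\psi$ given $\mathbf H$, and define $x$ by $\Phi(-x)=L^{-3}/2$. By Gaussian concentration, each of the events $\psi>\nu+x$ and $\psi<\nu-x$ has probability at most $\Phi(-x)$. For $i\in F$,
$$L^{-3}\le m_i\le\Phi(\nu+x)+L^{-3}/2,$$
so $\nu\ge-2x$. With probability at least $1-L^{-3}/2$, it follows that $f_i(\mathbf Y_{t_0})\ge\Phi(-3x)=L^{-27+o(1)}$. □

**Lemma 4.** *Let $X$ take finitely many values, and let the noise be independent of $(X,\mathbf H)$. Then $\mathrm{Ent}(X\mid\mathbf Y_t)/t$ is non-increasing in $t>0$.*

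*Proof.* The normalized observation $\mathbf Y_t/\sqrt{1+t}$ is the Ornstein–Uhlenbeck evolution of $\mathbf H$ at time $s=\frac12\ln(1+t)$. Along this flow, relative entropy with respect to the standard Gaussian is non-increasing and convex. Indeed, its derivative is minus the relative Fisher information, which is non-increasing [1, Ch. 5].

Averaging over $X$ shows that $I(X;\mathbf Y_t)$ is non-increasing and convex in $s$. Since $s$ is concave in $t$, the non-negative function $\mathrm{Ent}(X\mid\mathbf Y_t)$ is concave in $t$. The claim follows. □

**Lemma 5.** *Let $t\le1$. Let $\mathcal A(\mathbf H)$ and $\mathcal B(\mathbf Y_t)$ be families of at most $Z$ sets each. If $\Pr\{A\in\mathcal A\}\le\alpha\le1$ for every fixed set $A$, then*
$$\Pr\{\mathcal A\cap\mathcal B\ne\emptyset\}\le Z\alpha^{t/6}.$$

*Proof.* Put $\varrho=(1+t)^{-1/2}$, $\alpha_A=\Pr\{A\in\mathcal A\}$, and $\beta_A=\Pr\{A\in\mathcal B\}$. Two-function Gaussian hypercontractivity [16, Ch. 11] gives $\Pr\{A\in\mathcal A\cap\mathcal B\}\le(\alpha_A\beta_A)^{1/(1+\varrho)}$. By Hölder's inequality, the sum of these bounds is at most
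$$
\alpha^{\frac{1-\varrho}{1+\varrho}}\Big(\sum_A\alpha_A\Big)^{\frac{\varrho}{1+\varrho}}\Big(\sum_A\beta_A\Big)^{\frac1{1+\varrho}}\le Z\alpha^{t/6}. \qquad\square
$$

## 4.3 Predictable Links

Decreasing $\zeta$ only strengthens the result. We may thus assume that $\zeta<2-a$, and that $\zeta<1-a$ if $a<1$. Set
$$\eta=\zeta/6,\qquad k=\lceil L^{1-\eta}\rceil,\qquad N=\exp(L^{1-3\eta}).$$

A *labeled pair* $(S,T)$ carries net vectors $\mathbf u_i$, $i\in S$, and $\mathbf v_j$, $j\in T$. Its *deficit* in an array $\mathbf Y$ is
$$
d(S,T)=\sum_{i\in S,\ j\in T,\ i\ne j}\big(1-\delta-\xi(\mathbf Y_{ij};\mathbf u_i,\mathbf v_j)\big).
$$

**Lemma 6** (Containers). *There is a constant $\kappa>0$ with the following property. Let $\mathbf Y$ have i.i.d. $\mathcal{CN}(0,s^2)$ entries, where $s\ge1$. With probability $1-o(1)$, every set $V$ of at most $N$ links admits a family of $N^{O(1)}$ sets, called containers, such that:*

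- *each container has at most $L^4$ links;*
- *if a labeled pair $S,T\subseteq V$ has $|S|,|T|\le k$ and $d(S,T)\ge\delta k^2$, then some container includes at least $\kappa k$ links of $S\cup T$.*

The proof is in Appendix B. The point is that locating a constant fraction of such a pair takes only $O(k\ln L)$ nats, instead of the $k\ln N$ needed to name $k$ arbitrary members of $V$.

Call link $i$ *strong* if $\|\mathbf H_{ii}\|^2\ge k$.

**Proposition 3.** *With probability $1-o(1)$:*

*(a) no $k$-set $S\subseteq F$ has $e(S,S)\le L^{-\eta/2}k^2$;*

*(b) the strong links of $F$ contain no quiet $k$-block;*

*(c) if $a<1$, then $F$ has fewer than $k$ strong links.*

*Proof.* Call a set $A$ *rare* if all its links are strong or if $(A,A)$ is quiet. By Gaussian tails and (3), a fixed set of size $\Omega(k)$ is rare with probability $e^{-\Omega(k^2)}$.

*Case 1: $a<1$.* If any assertion fails, then $F$ contains a rare $k$-set. Let $\mathcal A(\mathbf H)$ consist of one such set, and let it be empty if there is none. Let $\mathcal B(\mathbf Y_{t_0})$ consist of all $k$-subsets of each of the $2^b$ lists in Lemma 3.

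The chosen set belongs to $\mathcal B$ with conditional probability at least $1-2kL^{-3}$. By Lemma 5,
$$
\Pr\{\mathcal A\ne\emptyset\}\le2kL^{-3}+2^bL^{37k}e^{-\Omega(t_0k^2)}.
$$
This tends to zero, because $t_0k^2\ge\frac12L^{2-a-2\eta}$ dominates both $b$ and $k\ln L$.

*Case 2: $1\le a<2$.* Let $\mathcal E$ be the event that (a) or (b) fails. On $\mathcal E$, choose a witnessing block $(S,T)$ as a function of $\mathbf H$, taking $T=S$ for (a). Let $\mathcal A(\mathbf H)$ consist of all $\lceil\kappa k\rceil$-subsets of $S\cup T$. There are at most $4^k$ of them, and for large $K$ they are all rare. Outside $\mathcal E$, let $\mathcal A$ be empty.

We first confine the block to a pool of $N$ links. Let $X$ be a uniformly random link of $S\cup T$ on $\mathcal E$, and a dummy symbol otherwise. We can describe $X$ by giving $U$ and then either its position in the list or its name. Lemma 3 therefore gives
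$$\mathrm{Ent}(X\mid\mathbf Y_{t_0})\le b+O(\ln L)=O(L^{2-a-6\eta}).$$
Raise the noise level to $t=L^{-1+2\eta}\ge t_0$. By Lemma 4,
$$\mathrm{Ent}(X\mid\mathbf Y_t)=O(L^{1-4\eta}).$$

Let $V=\{i:\Pr\{X=i\mid\mathbf Y_t\}\ge1/N\}$, so that $|V|\le N$. Markov's inequality gives $\Pr\{\mathcal E,\ X\notin V\}=O(L^{-\eta})$. Thus, except with probability $o(1)$, only $o(k)$ links of the block lie outside $V$.

Next we apply Lemma 6. Rounding the minimizing vectors to the nets gives the block a deficit of at least $2\delta k^2-k$ in $\mathbf H$. Passing to $\mathbf Y_t$ changes this deficit by an amount of expected absolute value $O(\sqrt t\,k^2)$. Deleting $o(k)$ links changes it by $o(k^2)$. Hence on $\mathcal E$, except with probability $o(1)$, the pair $(S\cap V,T\cap V)$ has deficit at least $\delta k^2$ in $\mathbf Y_t$.

Let $\mathcal B(\mathbf Y_t)$ consist of all $\lceil\kappa k\rceil$-subsets of the containers for $V$, and let it be empty if the conclusion of Lemma 6 fails. It has $e^{O(k\ln L)}$ members. By Lemmas 6 and 5,
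$$
\Pr(\mathcal E)\le o(1)+\Pr\{\mathcal A\cap\mathcal B\ne\emptyset\}\le o(1)+e^{O(k\ln L)-\Omega(tk^2)}.
$$
Since $tk\ge L^\eta$, this tends to zero. □

*Proof of the upper bounds in Theorem 1(i) and (ii).* Assume (4) and the conclusions of Proposition 3. By Lemma 1(b), the strong links of $F$ have total rate at most
$$\frac{1+\delta}{1-4\delta}\gamma L+O(k\ln L).$$
If $a<1$, their total rate is only $O(k\ln L)=o(L)$.

Now consider the other links of $F$. Those with $p_i\le L^{-10}$ contribute $O(1)$. Divide the rest into $O(\ln L)$ classes, within each of which powers differ by at most a factor of two. For $i$ in a given class, put
$$
I_i=\lambda_{\min}\Big(\sum_{j\ne i\text{ in the class}}\tilde{\mathbf H}_{ij}(\mathbf Q_j/p_j)\tilde{\mathbf H}_{ij}^\dagger\Big),
$$
and sort these numbers as $I_{(1)}\le I_{(2)}\le\cdots$.

We claim that $I_{(l)}\ge L^{-\eta/2}(l-1)$ for $l\ge k$. Otherwise, take a random $k$-subset of the first $l$ links, the minimizing vectors $\mathbf u_i$, and random vectors $\mathbf v_j$ as in Lemma 1. The sum in Definition 1 has mean less than $L^{-\eta/2}k^2$, contradicting Proposition 3(a).

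By (2), the link in position $l\ge k$ has rate at most $2\gamma kL^{\eta/2}/(l-1)$. Since $|F|\le L^9$, all classes together contribute $O(kL^{\eta/2}\ln^2L)=o(L)$. Adding Lemma 2 and letting $\delta\to0$ completes the proof. □

# 5 Distributed Policies

Each policy treats the subcarriers separately and uses one antenna at each end of a link. A transmitter is either off or on at unit power. It is on with probability $o(1)$, so (1) holds for large $K$.

Let $\mathbf G$ be the resulting $K\times K$ scalar channel matrix, and put $\mathbf G_t=(\mathbf G+\sqrt t\,\mathbf Z)/\sqrt{1+t}$. The pair $(\mathbf G,\mathbf G_t)$ is exchangeable. Transmitter $j$ holds its own version $\mathbf G^j$ of $\mathbf G_{\sigma^2}$. The parameters $k,\kappa,\eta$ are chosen afresh below.

## 5.1 Leaders and Followers

Form two disjoint groups of $K'=\lfloor K/2\rfloor$ links. Fix $\kappa>0$, and put $k=\kappa L$ and $\ell=\ln(K'/k)$.

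**Leaders.** Link $i$ of the first group turns on if $|G^i_{ii}|^2\ge\ell$.

The expected number of leaders is $k$. Given that a link is a leader, its true direct gain is at least $(1-o(1))L$ with probability $1-o(1)$. Its expected interference from the other leaders is at most $\rho_ck$. The rate is convex in the interference, so Jensen's inequality gives a sum rate of at least
$$\big(\kappa\ln(1+\gamma/\kappa)-o(1)\big)L .$$
Letting $\kappa\to\infty$ proves the lower bound in Theorem 1(i).

For $a>1$ we add a second layer. Fix $\beta>0$, let $q=1-e^{-\beta}$, and assume $4\kappa\ln(1/q)<1$.

**Followers.** Link $j$ of the second group forms the set $A_j$ of first-group links $i$ with $|G^j_{ii}|^2\ge\ell$. It turns on if

1. $|A_j|\le2k$;
2. $|G^j_{ij}|^2\le\beta$ and $|G^j_{ji}|^2\le\beta$ for every $i\in A_j$;
3. $|G^j_{jj}|^2\ge\ell-2|A_j|\ln(1/q)$.

Condition on the direct channels of the first group and on all estimates of them. The follower decisions are then independent of one another and of the cross channels within each group. A link satisfying condition 1 turns on with probability exactly $k/K'$. Given that it does, its expected gain to or from a first-group link $i$ is at most $\beta+\sigma^2$ if $i\in A_j$, and equals one otherwise.

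Given that $i$ is a leader, $|G^i_{ii}|^2-\ell$ is a standard exponential variable. The difference $|G^j_{ii}|^2-|G^i_{ii}|^2$ is $O(\sigma\sqrt L+\sigma^2L)=o(1)$ in probability. Hence $\Pr\{i\notin A_j\mid i\text{ is on}\}=o(1)$.

It follows that $(2-o(1))k$ links are on in expectation. Given that a link is on, its expected interference is at most $\rho_c(1+2\beta+o(1))k$. Its direct gain is at least $(1-4\kappa\ln(1/q)-o(1))L$ with probability $1-o(1)$. Jensen's inequality gives
$$
\frac{C(\sigma,0)}L\ge2\kappa\ln\Big(1+\frac{\gamma\,(1-4\kappa\ln(1/q))}{\kappa(1+2\beta)}\Big)-o(1).
$$
For small $\gamma$, take $\kappa=\beta=\sqrt\gamma$. The main term is $2\gamma\big(1-O(\sqrt\gamma\ln(1/\gamma))\big)$, which proves the lower bound in Theorem 1(ii). For the remaining values of $\gamma$, that bound is trivial once $c$ is large enough.

## 5.2 Agreeing on a Schedule

Fix a small $\epsilon>0$ and $0<\beta\le\epsilon^2/20$. Put $q=1-e^{-\beta}$ and $k=\lfloor(1-2\epsilon)L/\ln(1/q)\rfloor\le L$. For a $k$-set $S$ with principal submatrix $\mathbf G_S$, define its *score*
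$$\Psi_S(\mathbf G)=\|\mathbf G_S-\sqrt{\epsilon L}\,\mathbf I\|^2 .$$

With probability $1-o(1)$, some score is at most $\beta k^2+k$. Indeed, $n=K^{1-\epsilon+o(1)}$ links satisfy $|G_{ii}-\sqrt{\epsilon L}|\le1$. Join two of them if both cross gains are at most $\beta$. This random graph has edge probability $q^2$, so its clique number is $(2+o(1))\ln n/\ln(1/q^2)\ge k$ with high probability [6].

Suppose that $\Psi_S(\mathbf G)\le5\beta k^2$, that $k-o(k)$ links of $S$ are on, and that no other link is on. All but $\epsilon k$ rows contribute at most $5\beta k/\epsilon\le\epsilon L/4$ to the score. These links have direct gain at least $\epsilon L/4$ and interference at most $5\rho_c\beta L/\epsilon$. The sum rate is therefore at least
$$
(1-\epsilon-o(1))\,k\ln\Big(1+\frac{\gamma\epsilon^2}{20\beta}\Big). \tag{7}
$$
After division by $L$, this tends to one as $K\to\infty$, then $\beta\to0$, and then $\epsilon\to0$. It remains to activate such a set.

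With a common error, all transmitters choose the same set of estimated score at most $2\beta k^2$. Given the estimate, the true submatrix differs from the estimated one by $o(L)$ in norm, in probability. Thus (7) applies, and Theorem 1(iv) follows.

With independent errors, we use shared random priorities, as in min-wise hashing [7], and a random threshold. The seed specifies a uniformly random order of the $k$-sets and an independent $\theta$ uniform on $[2\beta k^2,4\beta k^2]$. Let $S_\theta(\mathbf G)$ be the first set of score at most $\theta$, or $\emptyset$ if there is none. For fixed $\eta\in(0,1]$ and $w=L^{-\eta/4}$, define
$$
X(\mathbf G)=\begin{cases}S_\theta(\mathbf G)&\text{if }S_{\theta-w}(\mathbf G)=S_{\theta+w}(\mathbf G),\\ \emptyset&\text{otherwise.}\end{cases}
$$

**Lemma 7.** *We have $\Pr\{X(\mathbf G)=\emptyset\}=o(1)$. For $t\le L^{-2-\eta}$,*
$$\Pr\big\{X(\mathbf G_t)\notin\{S_\theta(\mathbf G),\emptyset\}\big\}\le e^{-\Omega(L^{\eta/2})},$$
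*and the same bound holds with $\mathbf G$ and $\mathbf G_t$ interchanged.*

*Proof.* As the threshold increases, the selected set changes only at a record of the random order. The expected number of records is at most $1+kL$. The probability of a change within $w$ of $\theta$ is thus $O(wkL/k^2)=O(w)$. Since a set of score at most $\beta k^2+k$ exists with high probability, the first claim follows.

Consider a set selected from the seed and one of the two matrices, with score $O(L^2)$ in that matrix. Its score in the other matrix exceeds this by at most $O(tL^2)+t\|\mathbf Z_S\|^2$ plus a centered Gaussian of variance $O(tL^2)$, where $\mathbf Z_S$ is standard. The increase exceeds $w$ with probability $e^{-\Omega(L^{\eta/2})}$.

Suppose $S'=X(\mathbf G_t)\ne\emptyset$. Except with this probability, $\Psi_{S'}(\mathbf G)\le\theta$, so $S=S_\theta(\mathbf G)$ is non-empty and comes no later than $S'$. Likewise $\Psi_S(\mathbf G_t)\le\theta+w$, so $S'$ comes no later than $S$. Hence $S=S'$. The last claim follows from exchangeability. □

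*Proof of the lower bound in Theorem 1(iii).* If $a>2$, take $\eta=\min\{1,a-2\}$ and let $j$ turn on when $j\in X(\mathbf G^j)$. All pairs $(\mathbf G,\mathbf G^j)$ have the same law. By Lemma 7, the expected number of active links is $k-o(k)$, and the expected number outside $S_\theta(\mathbf G)$ is at most $ke^{-\Omega(L^{\eta/2})}=o(1)$. Thus (7) applies.

If $a\le2$, take $\eta=\min\{1,\zeta\}/2$, $t_1=L^{-2-\eta}$, and $X=X(\mathbf G)$. By Lemma 7, $\mathbf G_{t_1}$ and the seed confine $X$ to two values, except with probability $e^{-\Omega(L^{\eta/2})}$. Since $X$ has $e^{O(L^2)}$ possible values, $\mathrm{Ent}(X\mid\mathbf G_{t_1},\omega)\le2$. Lemma 4 gives
$$\mathrm{Ent}(X\mid\mathbf G^j,\omega)\le2L^{2-a+\eta}=o(b'),\qquad b'=\lfloor b/M\rfloor .$$

We finish by random binning [17]. The controller broadcasts a shared, independent, uniformly random $b'$-bit hash of $X$. Transmitter $j$ lists the sets of posterior probability at least $2^{-b'/2}$. It turns on if a listed set containing $j$ has the broadcast hash.

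By Markov's inequality, $X$ is listed with probability $1-o(1)$. Hence $k-o(k)$ links of $X$ are on in expectation. The expected number of active links outside $X$ is at most $k2^{b'/2}2^{-b'}=o(1)$. Again (7) applies. □

# 6 Conclusion

We studied large symmetric Rayleigh-fading MC-MIMO networks with peak power limits and interference treated as noise. Under sufficiently strong interference, the best distributed sum rate jumps at the error variances $(\ln K)^{-1+o(1)}$ and $(\ln K)^{-2+o(1)}$. The loss comes from disagreement among the estimates, and neither computation nor shared randomness removes it. Restoring the centralized rate, up to a factor that tends to one as $\gamma\to0$, takes a broadcast of $\sigma^2(\ln K)^{2+o(1)}$ bits when $a<2$.

The results are asymptotic in $\ln K$ and give no numerical guarantee for small networks. The policies of Section 5.2 use exhaustive search. We have not determined the behavior within the transition windows, or the cost of interactive protocols in which transmitters exchange functions of their own estimates.

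# A Proof of Proposition 2

Take $\delta=1/8$, $\epsilon=\min\{1,\gamma^{1/3}\}$, and $n=\min\{n_t,n_r\}$. Assume $\mathbf H$ is regular. By Lemma 1(b), all but $2k_1$ links have total rate at most $14\gamma L$.

For each remaining link $i$, let $p_{i1}\ge p_{i2}\ge\cdots$ be the eigenvalues of $\mathbf Q_i$, with orthonormal eigenvectors $\mathbf v_{is}$. Let $\lambda_{i1}\le\lambda_{i2}\le\cdots$ be those of $\mathbf R_i$, with orthonormal eigenvectors $\mathbf u_{is}$. The singular values of a product are weakly log-majorized by the products of the ordered singular values [13, §3.3]. Since $\ln(1+e^x)$ is increasing and convex,
$$
r_i\le\sum_{s\le n}\ln(1+x_{is}),\qquad x_{is}=7\rho_sLp_{is}/\lambda_{is}.
$$

Streams $\alpha=(i,s)$ with $x_\alpha<\epsilon$ contribute at most $2nk_1\epsilon$. Let $h\le2nk_1$ be the number of other streams. All sums below run over these streams. If $h<\sqrt L$, they contribute $o(L)$, so assume $h\ge\sqrt L$.

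For $\alpha=(i,s)$ and $\beta=(j,s')$, put
$$z_{\alpha\beta}=L^{-2}+\mathbf 1\{i\ne j\}\,|\mathbf u_\alpha^\dagger\mathbf H_{ij}\mathbf v_\beta|^2 .$$
For large $K$ we have $\rho_chL^{-2}\le1$, so $\lambda_\alpha\ge\rho_c\sum_\beta p_\beta z_{\alpha\beta}$. Apply the arithmetic–geometric mean inequality and sum the logarithms over $\alpha$. The powers cancel, leaving
$$
\sum_\alpha\ln x_\alpha\le h\ln\frac{7\gamma L}h+\frac1h\sum_{\alpha,\beta}\ln\frac1{z_{\alpha\beta}}. \tag{8}
$$
Pairs from the same link contribute $O(\ln L)$ to the last term.

Round the eigenbases to $L^{-5}$-nets of the unitary groups. This changes each $z_{\alpha\beta}$ by a factor $1+O(L^{-2})$. There are at most $e^{(1+o(1))hL}$ choices of streams and rounded bases. For a fixed choice, the variables $\mathbf u_\alpha^\dagger\mathbf H_{ij}\mathbf v_\beta$ with $i\ne j$ are i.i.d. $\mathcal{CN}(0,1)$, and
$$\mathbb E\,z_{\alpha\beta}^{-1/(1+\epsilon)}\le\Gamma\Big(\frac{\epsilon}{1+\epsilon}\Big)\le\frac2\epsilon .$$
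By Markov's inequality and a union bound, with probability $1-O(K^{-4})$ all choices with $\sqrt L\le h\le2nk_1$ satisfy
$$
\frac1h\sum_{\alpha,\beta}\ln\frac1{z_{\alpha\beta}}\le(1+\epsilon)\Big((1+o(1))L+h\ln\frac2\epsilon\Big).
$$

Finally, $\ln(1+x)\le\ln x+\ln(2/\epsilon)$ for $x\ge\epsilon$, and $\epsilon\ln(2/\epsilon)<1$. Substituting into (8) gives
$$
\sum_\alpha\ln(1+x_\alpha)\le(1+\epsilon+o(1))L+h\ln\frac{28e\gamma L}{\epsilon^2h}
\le\Big(1+\epsilon+\frac{28\gamma}{\epsilon^2}+o(1)\Big)L .
$$
Adding $14\gamma L+2nk_1\epsilon$ proves the proposition. □

# B Proof of Lemma 6

We regard transmitters and receivers as distinct vertices of a bipartite graph. Put
$$J=\lceil1/\eta\rceil,\qquad\kappa=\delta3^{-J},\qquad\epsilon=\kappa/12 .$$
The proof repeatedly shrinks a pair of pools while retaining a constant fraction of the deficit.

**Step 1: A sparse graph accounts for the deficit.** We claim that, for a large constant $C$, the following holds with probability $1-o(1)$. For all non-empty pools $V$ of receivers and $W$ of transmitters, there is $E\subseteq V\times W$ with $|E|\le CL(|V|+|W|)$ such that every labeled pair $S\subseteq V$, $T\subseteq W$ satisfies
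$$
d(S,T)\le|E\cap(S\times T)|+\epsilon|S||T|+C\chi(S,T), \tag{9}
$$
where $\chi(S,T)=|S|\ln(2|V|)+|T|\ln(2|W|)$.

Start with $E=\emptyset$. While some pair violates (9), add its rectangle to $E$. Each term of the deficit is at most one, so the newly added entries have total deficit exceeding $\epsilon|S||T|+C\chi(S,T)$. In particular, the process terminates.

Fix $V,W$ and a finite sequence of labeled pairs $(S_l,T_l)$. The sets of newly added entries are disjoint and are determined by the sequence. Their deficit terms are independent, have non-positive mean, and lie in an interval of length $B^2$. Hoeffding's lemma with $\lambda=4\epsilon/B^4$ shows that the probability that every pair is a violator at its turn is at most
$$
\exp\Big(-\frac{\lambda\epsilon}2\sum_l|S_l||T_l|-\lambda C\sum_l\chi(S_l,T_l)\Big).
$$

For large $C$, the sum of $e^{-\lambda C\chi(S,T)}$ over labeled pairs with both sides non-empty is at most $1/2$. The sum of the corresponding products over all non-empty sequences is then at most one. Consequently,
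$$
\Pr\{|E|>CL(|V|+|W|)\}\le e^{-\lambda\epsilon CL(|V|+|W|)/2}\le K^{-2(|V|+|W|)} .
$$
A union bound over $V,W$ proves the claim. The rest of the proof is deterministic.

**Step 2: Bounded neighborhoods.** Suppose that $|V|,|W|\le N$ and $\min\{|V|,|W|\}\le e^x$, where $1\le x\le\ln N$. Put $\Delta=L^2\exp(xL^{-\eta})$. We assign to each vertex $v$ a set $D_v$ of at most $\Delta$ vertices on the other side.

Apply Step 1 to the current pools. From the larger pool, retire every vertex $v$ of degree at most $\Delta$, and let $D_v$ be its neighborhood. The surviving fraction of that pool is at most $2CL/\Delta\le\exp(-xL^{-\eta})$. Repeat with the surviving pools until one is empty. This takes at most $2(1+L^\eta\ln N/x)$ stages. Vertices that were never retired receive $D_v=\emptyset$.

Call an entry $(v,v')$ *marked* if $v'\in D_v$ or $v\in D_{v'}$. Let $|S|,|T|\le k$. Partition $S\times T$ into rectangles according to the first stage at which an endpoint retires, and apply (9) to each rectangle at its stage.

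The retired sides contribute at most $2k\ln(2N)$ to the sum of the $\chi$ terms. The other side always lies in the smaller pool, so it contributes at most $k(x+1)$ per stage. The total is $O(kL^\eta\ln N)=o(k^2)$. Thus, for large $K$,
$$
d(S,T)\le\#\{\text{marked entries of }S\times T\}+2\epsilon k^2. \tag{10}
$$

**Step 3: Shrinking a pool.** Suppose that $d(S,T)\ge\vartheta k^2$, where $\vartheta\ge\kappa$. Repeatedly choose a set $D_v$ that covers at least $\epsilon k$ previously uncovered vertices of the block, for as long as one exists. At most $2/\epsilon$ sets are chosen. Let $A$ be their union.

Each $D_v$ now contains fewer than $\epsilon k$ uncovered vertices of the block. Hence $(S\setminus A)\times(T\setminus A)$ has at most $2\epsilon k^2$ marked entries. By (10), its deficit is at most $4\epsilon k^2\le\vartheta k^2/3$. One of the two pairs
$$(S\cap A,\ T),\qquad(S\setminus A,\ T\cap A)$$
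therefore has deficit at least $\vartheta k^2/3$. Retain that pair, with pools $(V\cap A,W)$ or $(V,W\cap A)$ respectively.

The smaller new pool has size at most $2\Delta/\epsilon\le e^{x'}$, where
$$x'=xL^{-\eta}+3\ln L .$$
The sets $D_v$ do not depend on $(S,T)$. So, given the old pools, there are at most $2(2N+1)^{2/\epsilon}$ possibilities for the new ones.

**Step 4: Iteration.** Begin with both pools equal to the given set $V$, with $x=\ln N$ and $\vartheta=\delta$. Apply Steps 2 and 3 a total of $J$ times. Then $x\le4\ln L$, so the smaller final pool has at most $L^4$ vertices.

The retained pair has deficit at least $\kappa k^2$. Since $d(S,T)\le|S||T|$, each of its sides has at least $\kappa k$ vertices. Take as containers the smaller pools of all possible final pairs. There are $N^{O(1)}$ of them, and they have the required property. □
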